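# On the Stable Recovery Threshold of Polynomially Subsampled Fourier Matrices with Few Rows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Haupt, Applebaum and Nowak proposed sensing sparse vectors with the rows $f(1),\dots,f(m)$ of the Fourier matrix of prime order $p$, where $f$ is a polynomial of degree $d\ge2$. We determine how much sparsity these matrices support when $m$ is a little larger than $p^{1/d}$. The answer is the number $\lambda$ of periods swept by the sampling times, once $f$ is replaced by its smallest multiple mod $p$. For fixed $f$, this number is of order $m^d/p$. Precisely, fix $d$ and suppose that $m\le p\le m^d$ and $\lambda\le m^{\theta}$, where $\theta=1/4$ for $d=2$ and $\theta$ is of order $d^{-2}$ in general. For large $m$, $\ell_1$ minimization recovers every vector with at most $\lambda m^{-\epsilon}$ nonzero entries and amplifies noise by at most $m^{o(1)}$. At sparsity $\lambda m^{\epsilon}$, every method amplifies worst-case noise by a power of $m$. For fixed $f$ and large $\lambda$ in the same range, the restricted isometry property holds up to order $\lambda^{1/(d-1)}m^{o(1)}$ and no further, while the coherence bound stops at $\lambda^{1/d}$.**

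## I. Introduction

Compressive sensing seeks to recover a sparse vector $x\in\mathbb C^p$ from observations $y=Ax+z$, where $A$ has $m<p$ rows and the noise satisfies $\|z\|_2\le\zeta$. The standard estimate is

$$\widehat x\in\arg\min_v\|v\|_1\quad\text{subject to}\quad\|Av-y\|_2\le\zeta, \tag{1}$$

and it is usually analyzed through the Restricted Isometry Property (RIP) [1].

**Definition 1** (Restricted Isometry Constant)**.** *The constant $\delta_s$ of $A$ is the least $\delta\ge0$ such that $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $x$ with at most $s$ nonzero entries. The RIP order of $A$ is the largest $s$ with $\delta_s\le1/2$.*

**Remark 1.** *We write $e(t)=\exp(2\pi it)$. The number of nonzero entries of $x$ is $\|x\|_0$, and $x_s$ is a best $s$-term approximation to $x$. The notation $U\ll V$ means $U=O(V)$, and $U\asymp V$ means $U\ll V\ll U$. Implied constants may depend on $d$ and $\epsilon$. They depend on $f$ only where $f$ is said to be fixed.*

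We will use the following form of the standard recovery argument (compare [2, Chs. 4 and 6]). The case $G=A^HA$, $B=1$ is the usual RIP guarantee.

**Lemma 1** (Stable Recovery)**.** *Let $G$ be Hermitian, with $v^HGv\le B\|Av\|_2^2$ for all $v$. Suppose that every principal submatrix of $G-\mathrm{Id}$ of size at most $2s$ has operator norm at most $1/16$. Then for every $x$, the estimate (1) satisfies*

$$\|\widehat x-x\|_2\le 2s^{-1/2}\|x-x_s\|_1+8\sqrt B\,\zeta .$$

Randomly chosen rows of the Fourier matrix give RIP order $m$, up to powers of $\log p$ [3]. Haupt, Applebaum and Nowak [4] introduced a deterministic alternative. For a prime $p$ and an integer polynomial $f(t)=a_1t+\dots+a_dt^d$ with $d\ge2$ and $p\nmid a_d$, their matrix is

$$A_{n,h}=m^{-1/2}e\big(hf(n)/p\big),\qquad 1\le n\le m,\quad h\in\mathbb F_p. \tag{2}$$

They bound the coherence $\delta_2$ by exponential sum estimates, and then use Geršgorin's theorem in the form $\delta_s\le(s-1)\delta_2$. For $m$ slightly larger than $p^{1/d}$, this gives RIP order about $(m^d/p)^{1/2^{d-1}}$. Sharper estimates for Weyl sums raise the exponent to $1/d$ (see Section V).

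These are sufficient conditions only. We ask where recovery from (2) actually breaks down as $m$ grows past $p^{1/d}$, and whether the RIP detects that point. We locate the threshold up to a factor $m^{o(1)}$, as long as it lies below a small power of $m$. For fixed $f$, the RIP detects it when $d=2$ and falls short by a power when $d\ge3$.

Section II states the results. Section III interprets them for the sampling schemes of [4], and Section IV works through two examples. Related work is discussed in Section V. The proofs are in the appendix.

## II. Main Results

Throughout, $d\ge2$ is fixed, $A$ is the matrix (2), and

$$m\le p\le m^d. \tag{3}$$

Multiplying $f$ by a nonzero residue only permutes the columns of $A$. We therefore measure $f$ in a way that is unaffected by such multiplications.

**Definition 2** (Period Count)**.** *A lift of $f$ is an integer polynomial $P(t)=b_1t+\dots+b_dt^d$ such that, for some $c\not\equiv0\pmod p$, we have $b_i\equiv ca_i\pmod p$ for all $i$. Its size is $|P|_m=\max_i|b_i|m^i$. The period count is*

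$$\lambda=\min\{|P|_m/p:\ P\text{ is a lift of }f\}.$$

Up to constants, $\lambda$ is the number of intervals of length $p$ swept by the smallest lift on $[0,m]$. We always have $1\le m^d/p\le\lambda\le m^d$. If $f$ is fixed as $p$ grows, then $\lambda\asymp m^d/p$.

The ranges of our results are expressed through

$$D=\min\{2^{d-1},2d(d-1)\},\qquad \kappa=\max\{D,2d\},\qquad \theta=\begin{cases}1/4,&d=2,\\ 1/(3\kappa),&d\ge3.\end{cases}$$

The first theorem concerns the restricted isometry constants.

**Theorem 1.** *Assume (3).*

*(i) For every $f$, every $s\ge1$ and every $\epsilon>0$,*

$$\delta_s\ll m^{\epsilon}\Big[\big(s^{d-1}/\lambda\big)^{1/d}+s\,m^{-1/\kappa}\Big]. \tag{4}$$

*(ii) Let $f$ be fixed, and let $\lambda$ exceed a constant depending on $f$. If $s\ge2$ and $s\lambda\le m^{3/5}$, then*

$$\delta_s\gg\big(s^{d-1}/\lambda\big)^{1/d}. \tag{5}$$

Thus, for fixed $f$ and large $\lambda\ll m^{(d-1)/\kappa}$, the RIP order is $\lambda^{1/(d-1)}m^{o(1)}$. The case $s=2$ of (5) shows that the bound $\delta_s\le(s-1)\delta_2$ cannot certify an order beyond $O(\lambda^{1/d})$.

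The second theorem shows that recovery continues up to sparsity about $\lambda$, whatever the degree.

**Theorem 2.** *Assume (3), let $\epsilon>0$, and let $m$ be large in terms of $d$ and $\epsilon$. If*

$$1\le s\le m^{-\epsilon}\min\{\lambda,m^{\theta}\}, \tag{6}$$

*then for every $x\in\mathbb C^p$ the estimate (1) satisfies*

$$\|\widehat x-x\|_2\le2s^{-1/2}\|x-x_s\|_1+\Gamma\zeta .$$

*Here $\Gamma=8$ if $d=2$, and $\Gamma\le m^{o(1)}$ uniformly in $p$ and $f$ if $d\ge3$. In particular, all $s$-sparse vectors are recovered exactly from noiseless observations.*

The third theorem shows that no method is stable much beyond this point.

**Theorem 3.** *Assume (3), let $0<\epsilon<1/2$, and let $m$ be large in terms of $d$ and $\epsilon$. If $\lambda\le m^{1/2-\epsilon}$, then there is a vector $x\ne0$ with*

$$\|x\|_0\le\lambda m^{\epsilon}\qquad\text{and}\qquad\|Ax\|_2\le m^{-\epsilon/20}\|x\|_2. \tag{7}$$

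*Consequently, at any noise level $\zeta>0$, every recovery method has worst-case error at least $\frac12m^{\epsilon/20}\zeta$ over vectors with at most $\lambda m^\epsilon$ nonzero entries.*

Together, Theorems 2 and 3 show that **the threshold for stable recovery is $\lambda m^{o(1)}$, for every polynomial satisfying (3) and $\lambda\le m^\theta$.** Random rows support sparsity close to $m$. In this range, the gap between polynomial and random sampling is therefore a property of the matrices themselves.

We have not optimized $\theta$. Two questions remain open. The first is whether $\lambda$ is still the threshold beyond $m^\theta$, for instance for quadratics with $m^{1/4}<\lambda<m^{1/2}$. The second is where noiseless $\ell_1$ recovery fails, since Theorem 3 rules out only stability.

## III. Applications

In the streaming scheme of [4], a signal with period $p$ and sparse spectrum is sampled at the times $f(1),\dots,f(m)$, where $f$ has nonnegative coefficients. The acquisition lasts $f(m)/p$ periods. The observation matrix is (2), up to scaling and a permutation of columns.

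Suppose that (3) holds, that the coefficients of $f$ have no common factor, and that $f(m)/p\le m^\theta$ with $m$ large. By Lemma 4(i) below, $f$ is then a smallest lift of itself, so

$$\frac{f(m)}{dp}\le\lambda\le\frac{f(m)}p .$$

Up to a factor $m^{o(1)}$, the receiver thus stably resolves *one tone for each period that it observes*, and no more. The vector constructed for Theorem 3 is conjugate symmetric, so this limit also applies to real-valued signals. The second scheme of [4] reduces the sampling times mod $p$. It has the same matrix, and hence the same threshold.

The results can also be read as sample counts. Fix $f$, let $s\le p^{\theta/d}$, and consider $m\ge p^{1/d}$. The least number of samples is

$$(sp)^{1/d+o(1)}\ \text{ for stable recovery},\qquad (s^{d-1}p)^{1/d+o(1)}\ \text{ for RIP order at least }s.$$

It is suggested in [4] that the need for $m$ to exceed a power of $p$ comes from the method of proof. For fixed degree, some such condition is unavoidable. To see this, drop assumption (3). A smallest lift satisfies $|P(n)|/p\le d\lambda$ for $n\le m$, so $\delta_2\ge1-2\pi d\lambda$. Hence $\delta_2\le1/2$ forces $\lambda\gg1$, which for fixed $f$ means $m\gg p^{1/d}$.

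For arbitrary $f$, apply the pigeonhole principle to the $p$ points $(ca_i/p)_{i\le d}$ of the torus. This gives $\lambda\le\eta$ whenever $\prod_i\lceil m^i/\eta\rceil<p$. So every polynomial of degree $d$ needs $m\gg p^{2/(d(d+1))}$ samples to achieve $\delta_2\le1/2$.

## IV. Examples

The simulations in [4] use the polynomials $f_2(n)=10n+n^2$ and $f_3(n)=10n+n^2+n^3$. The table gives the sparsity levels for each, up to factors $m^{o(1)}$, when $\lambda$ is large.

| | $f_2$ | $f_3$ |
|---|---|---|
| Range of $m$ | $p^{1/2}\le m\le p^{4/7}$ | $p^{1/3}\le m\le p^{18/53}$ |
| Order of $\lambda$ | $m^2/p$ | $m^3/p$ |
| Guarantee in [4] | $\lambda^{1/2}$ | $\lambda^{1/4}$ |
| Limit of the coherence bound | $\lambda^{1/2}$ | $\lambda^{1/3}$ |
| True RIP order | $\lambda$ | $\lambda^{1/2}$ |
| Stable recovery threshold | $\lambda$ | $\lambda$ |

For instance, with $m\approx p^{4/7}$ quadratic samples, coherence certifies sparsity $p^{1/14}$, while the true threshold is $p^{1/7+o(1)}$. These statements are asymptotic. The experiments in [4] take $m\approx p/10$, which lies outside the range treated here.

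## V. Comparison with Other Works

Li and Nakos [5, Thm. 2.11] bound the coherence of (2) by $O\big(m^\epsilon(1/m+p/m^d)^{2^{1-d}}\big)$, which has the same exponent as [4]. Baker's inverse theorem for Weyl sums [6]–[8] gives $O\big(m^\epsilon((p/m^d)^{1/d}+m^{-1/D})\big)$. Hu [9] has recently widened the range of that theorem for large degrees. By (5), no improvement of this kind can take the coherence bound past $\lambda^{1/d}$ for fixed $f$ in our range. We know of no earlier matching upper and lower bounds for these matrices.

Other explicit matrices support more sparsity for a given number of rows. Examples are other selections of Fourier rows [5], [10], the construction of Bourgain et al. [11], and that of Kümmerle and Mixon [12], which reaches order $m^{2/3-o(1)}$. We claim no record of that kind. As in [12], we treat the large entries of the Gram matrix as a graph and discard their phases.

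The graph here is arithmetic. Counting pairs of frequencies whose difference is near a rational with small denominator goes back to Bourgain's work on the squares [13]. Related upper bounds appear in large sieve inequalities with polynomial amplitudes [14], [15]. Our gain by a power of $\lambda$ comes from reading these differences, mod $p$, as fractions with small *numerators*. Lemma 5 shows that such differences are rare. Its proof extends the classical fact that a vertex of the Farey graph has at most two neighbors of smaller denominator; see [16] for other generalizations of that graph.

Recovery is known to be possible without the RIP [17], [18]. Theorems 1 and 2 give a polynomial gap, with both exponents determined, in a deterministic family.

The proof of Theorem 2 sieves out the integers $n$ for which the derivative of the polynomial has a small prime factor. This way of obtaining square-root cancellation is due to Balog, Pelikán, Pintz and Szemerédi [19] for monomials, and to Rice [20] in general. We implement it with a signed, truncated expansion like Heath-Brown's approximation to the primes [21]. This gives errors that save a power of $m$, and Lemma 1 tolerates the signs. The weight appears only in the analysis and plays no part in (1).

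## VI. Appendix

### A. Helpful Lemmata

We may assume that $m$ is large. In bounds of the form $\ll m^\epsilon$, the number $\epsilon>0$ is arbitrary and may change from line to line. We write $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer, $\tau$ for the divisor function, and $\mathbb M$ for the mean of a periodic function on $\mathbb Z$. The letter $\ell$ denotes a prime.

Fix a lift $P=b_1t+\dots+b_dt^d$ with $|P|_m=\lambda p$. Its coefficients have no common factor, since dividing by one would give a smaller lift. After permuting columns we may replace $f$ by $P$. Then

$$(A^HA)_{y,z}=K(z-y),\qquad K(h)=\frac1m\sum_{n=1}^me\big(hP(n)/p\big).$$

We quote two estimates for exponential sums. The first is [22, Thm. 5.38]. The second combines results of [6] and [7], and is stated in [8, Lemma 2.6].

**Lemma 2** (Weil)**.** *If $g\in\mathbb F_\ell[t]$ has degree $r$ with $1\le r<\ell$, then $|\mathbb M[e(g/\ell)]|\le(r-1)\ell^{-1/2}$.*

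**Lemma 3** (Baker)**.** *Let $\epsilon>0$, let $N$ be large in terms of $d$ and $\epsilon$, and let $1\le\Delta\le N^{1/D-\epsilon}$. Suppose that $u_1,\dots,u_d$ are real and*

$$\Big|\sum_{n=1}^Ne(u_1n+\dots+u_dn^d)\Big|\ge N/\Delta .$$

*Then some integer $1\le q\le\Delta^dN^\epsilon$ satisfies $\|qu_i\|_{\mathbb T}\le\Delta^dN^{\epsilon-i}$ for all $i$.*

Define the *height* of $h\in\mathbb F_p$ by

$$H(h)=\min\big\{\max(q,\lambda|j|):\ q\ge1,\ j\in\mathbb Z,\ qh\equiv j\ (\mathrm{mod}\ p)\big\}.$$

**Lemma 4.** *(i) Every lift $P^*$ with $|P^*|_m\le p\sqrt m/2$ is an integer multiple of $P$.*

*(ii) Let $h\ne0$, let $m/2\le N\le m$, and let $\rho$ be a rational with denominator $r$. Suppose that $1\le\Delta\le m^{1/D-\epsilon}$ and $Y:=r\Delta^dm^\epsilon\le\sqrt m/2$. If*

$$\Big|\sum_{n=1}^Ne\big(hP(n)/p+\rho n\big)\Big|\ge m/\Delta,$$

*then $H(h)\le Y$.*

*Proof.* (i) Let $b_i^*$ be the coefficients of $P^*$. Each integer $b_db_i^*-b_d^*b_i$ is divisible by $p$. Since $|P|_m\le|P^*|_m$, its modulus is at most $\frac12p^2m^{1-d-i}$, which is at most $p/2$ by (3). It therefore vanishes, so $P^*$ is a rational multiple of $P$. The multiplier is an integer because the $b_i$ have no common factor.

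(ii) Apply Lemma 3 with $\epsilon/2$, and multiply the resulting integer by $r$. This gives $1\le q\le Y<p$ with $\|qhb_i/p\|_{\mathbb T}\le Ym^{-i}$ for all $i$. The least absolute residues of the numbers $qhb_i$ are then the coefficients of a lift of size at most $pY$. By (i), this lift is $jP$ for an integer $j$. Hence $\lambda|j|\le Y$, and comparing leading coefficients gives $qh\equiv j\pmod p$. ∎

**Lemma 5.** *Let $V$ be a finite set of rationals with denominators at most $Q$, and let $J\ge1$. The number of ordered pairs of distinct elements of $V$ whose difference, in lowest terms, has numerator of modulus at most $J$ is at most*

$$4J|V|\max_{b\le Q}\tau(b)^2 .$$

*Proof.* At the cost of a factor 2, we count only pairs of reduced fractions $a/b$, $a'/b'$ with $b'\le b$. Write $b=gc$ and $b'=gc'$, where $g=\gcd(b,b')$. Then

$$\frac ab-\frac{a'}{b'}=\frac{ac'-a'c}{gcc'} .$$

The integer $ac'-a'c$ is coprime to $cc'$. It therefore equals $tj$, where $t\mid g$ and $j$ is the reduced numerator. Given $a/b$, there are at most $2J\tau(b)^2$ choices of $(g,t,j)$. Each choice determines $c$. It also determines $c'$, because $ac'\equiv tj\pmod c$, $\gcd(a,c)=1$ and $1\le c'\le c$. Finally, it determines $a'$. ∎

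The next lemma replaces the coherence bound. Its proof applies Geršgorin's theorem to the square of an adjacency matrix.

**Lemma 6.** *Let $0<\gamma\le1/2$ and $\eta\ge m^{-\gamma/2}$. Suppose that $F:\mathbb F_p\to\mathbb C$ satisfies $F(0)=0$ and $|F(h)|\le H(h)^{-\gamma}+\eta$ for $h\ne0$. Then for every $S\subset\mathbb F_p$ with $|S|\le s$,*

$$\big\|(F(z-y))_{y,z\in S}\big\|\ll m^\epsilon s^{1-\gamma}\lambda^{-\gamma}+s\eta .$$

*Proof.* For $X\le\sqrt m/2$, join distinct $y,z\in S$ when $H(z-y)\le X$. Let $M_X$ be the symmetric adjacency matrix of this graph, and put $J=X/\lambda$. Along an edge we have $z-y\equiv j/q$ with $1\le q\le X$ and $0<|j|\le J$. In particular, $M_X=0$ unless $J\ge1$.

Let $\mathcal R$ be the set of rationals $a/b$ with $|a|\le2XJ$ and $1\le b\le X^2$. Since $X^2<p$, these can be reduced mod $p$. Reduction is injective on $\mathcal R$, because (3) gives

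$$|ab'-a'b|\le4X^3J\le\frac{m^2}{4\lambda}<p .$$

Fix $y\in S$, and let $V$ be the set of $u\in\mathcal R$ with $y+u\in S$ mod $p$. Then $|V|\le s$. A walk of length two from $y$, with steps $j/q$ and $j'/q'$, gives two elements $u=j/q$ and $v=u+j'/q'$ of $V$. These elements determine the walk, and $v-u$ is nonzero with numerator at most $J$ in modulus.

By Lemma 5, there are $O(m^\epsilon sJ)$ such walks. This bounds every row sum of $M_X^2$, and so it bounds $\|M_X\|^2$. Since also $\|M_X\|\le s$,

$$\|M_X\|\ll m^\epsilon\min\{s,\sqrt{sJ}\}\le m^\epsilon s^{1-\gamma}(X/\lambda)^\gamma .$$

The matrix $(|F(z-y)|)$ is bounded entrywise by a constant times $\sum_XX^{-\gamma}M_X+\eta\mathbf 1\mathbf 1^T$, where $X$ runs over the $O(\log m)$ numbers $2^{-i}\sqrt m\ge1$ with $i\ge1$. Taking operator norms proves the lemma. ∎

*Proof of Lemma 1.* Put $v=\widehat x-x$, so that $\|Av\|_2\le2\zeta$. Split the coordinates into blocks $S_0,S_1,\dots$ of size $s$ (the last possibly smaller), in decreasing order of $|v_h|$. Put $t=s^{-1/2}\|v_{S_0^c}\|_1$. Since $\|v_{S_{i+1}}\|_2\le s^{-1/2}\|v_{S_i}\|_1$, we have $\sum_i\|v_{S_i}\|_2\le\sqrt2\|v\|_2+t$. Expanding $v^H(G-\mathrm{Id})v$ over pairs of blocks gives

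$$\|v\|_2^2\le B\|Av\|_2^2+\tfrac1{16}\big(4\|v\|_2^2+2t^2\big).$$

Hence $\|v\|_2\le4\sqrt B\,\zeta+t/2$.

Let $S$ index the $s$ largest entries of $x$. From $\|\widehat x\|_1\le\|x\|_1$ we get $\|v_{S^c}\|_1\le\|v_S\|_1+2\|x-x_s\|_1$. Since $\|v_{S_0^c}\|_1\le\|v_{S^c}\|_1$, it follows that $t\le\|v\|_2+2s^{-1/2}\|x-x_s\|_1$. Substituting this bound gives the claim. ∎

### B. Proof of Theorem 1

(i) Let $h\ne0$, and suppose that $|K(h)|=1/\Delta$ with $\Delta\le m^{1/\kappa-\epsilon}$. Since $\kappa\ge D$ and $\kappa\ge2d$, Lemma 4(ii) applies with $\rho=0$. It gives $H(h)\le\Delta^dm^\epsilon$. Hence, for every $h\neq0$,

$$|K(h)|\ll m^\epsilon\big(H(h)^{-1/d}+m^{-1/\kappa}\big).$$

As $K(0)=1$, Lemma 6 with $\gamma=1/d$ and $\eta=m^{-1/\kappa}$ yields (4).

(ii) Here we define $K$ using the fixed polynomial $f$ itself, and we may assume $a_d>0$. For $1\le h<s$, put $U=m(h/p)^{1/d}$. Then $U^d\asymp h\lambda\le m^{3/5}$. Dropping the lower terms of $f$ costs $O(U^d/m)$, and so does replacing the sum by an integral. Thus

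$$K(h)=\frac1U\int_0^Ue(a_du^d)\,du+O(m^{-2/5}).$$

As $U\to\infty$, the integral tends to a positive multiple of $\exp(i\pi/(2d))$, which has positive real part. Also $1/U\gg m^{-3/10}$. For large $\lambda$ we therefore have $\operatorname{Re}K(h)\gg1/U\gg(s\lambda)^{-1/d}$.

Let $x$ equal $s^{-1/2}$ on $\{0,\dots,s-1\}$ and zero elsewhere. Then

$$\delta_s\ge\|Ax\|_2^2-1=\frac2s\sum_{h=1}^{s-1}(s-h)\operatorname{Re}K(h)\gg s\,(s\lambda)^{-1/d},$$

which is (5). ∎

### C. Proof of Theorem 2

If $d=2$, then $\kappa=4$, and (4) gives $\delta_{2s}\le1/16$ under (6). Lemma 1 with $G=A^HA$ completes this case.

Now let $d\ge3$, and put $R=m^{1/(3\kappa)}$. We will construct an interval $I\subset[m/2,m]$ with $|I|\gg m$, and a real weight $w$ with $|w|\ll m^\epsilon$ on $I$, such that

$$K_w(h)=\frac1{|I|}\sum_{n\in I}w(n)e\big(hP(n)/p\big)$$

satisfies

$$K_w(0)=1+O(m^\epsilon/R),\qquad |K_w(h)|\ll m^\epsilon\big(H(h)^{-1/2}+1/R\big)\quad(h\ne0). \tag{8}$$

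This suffices. The matrix $G=(K_w(z-y))_{y,z}$ is Hermitian, and

$$v^HGv=\frac m{|I|}\sum_{n\in I}w(n)|(Av)_n|^2\le m^{o(1)}\|Av\|_2^2 .$$

By (8) and Lemma 6 with $\gamma=1/2$, the principal submatrices of $G-\mathrm{Id}$ of size at most $2s$ have norm at most $m^{o(1)}\big(\sqrt{s/\lambda}+s/R\big)$. This tends to zero under (6), so Lemma 1 applies.

*Step 1: the interval.* The largest coefficient of the polynomial $t\mapsto mP'(mt)/(\lambda p)$ has modulus between $1$ and $d$. By the equivalence of norms on polynomials of bounded degree, its maximum modulus on $[1/2,1]$ is $\gg1$, and its derivative there is $O(1)$. So there is an interval $I=(N_1,N_2]$, with integer endpoints in $[m/2,m]$ and length $\gg m$, on which $|P'|\asymp\lambda p/m$. Also $|P''|\ll\lambda p/m^2$ on $I$. Integration by parts gives

$$\frac1{|I|}\Big|\int_Ie(\beta P(t))\,dt\Big|\ll\min\Big\{1,\frac1{\lambda p|\beta|}\Big\}. \tag{9}$$

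*Step 2: the weight.* By Lagrange interpolation, the greatest common divisor of $P'(1),\dots,P'(d)$ divides every $(d-1)!\,ib_i$. It therefore divides $(d!)^2$. Put $W=(d!)^3$. By the Chinese Remainder Theorem, there is an $n_0$ such that $\ell^v\nmid P'(n_0)$ whenever $\ell\le d$ and $\ell^v$ exactly divides $W$.

For $\ell>d$, the polynomial $P'$ is nonzero mod $\ell$. Let $\nu_\ell\le d-1$ be its number of roots mod $\ell$, and define

$$\phi_\ell(n)=\begin{cases}-1,&\ell\mid P'(n),\\ \nu_\ell/(\ell-\nu_\ell),&\text{otherwise.}\end{cases}$$

Then $\mathbb M[\phi_\ell]=0$ and $\mathbb M[|\phi_\ell|]=2\nu_\ell/\ell$. Set

$$w(n)=W\,\mathbf 1_{n\equiv n_0\ (\mathrm{mod}\ W)}\sum_{r\le R}\ \prod_{\ell\mid r}\phi_\ell(n),$$

where $r$ runs over squarefree positive integers coprime to $W$. Then $\mathbb M[w]=1$. For $n\in I$ we have $0<|P'(n)|\ll m^{2d}$, so

$$|w(n)|\le W\,\tau(|P'(n)|)\prod_{\ell\le R}(1+d^2/\ell)\ll m^\epsilon .$$

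The Fourier coefficients of each $\phi_\ell$ have absolute sum $O(1)$. Hence

$$w(n)=\sum_\rho c_\rho e(\rho n),\qquad\sum_\rho|c_\rho|\ll m^\epsilon R, \tag{10}$$

where each $\rho$ is rational with denominator at most $WR$.

*Step 3: complete sums.* We claim that for $\gcd(a,q)=1$,

$$\big|\mathbb M[w\,e(aP/q)]\big|\ll q^\epsilon\big(q^{-1/2}+1/R\big). \tag{11}$$

We use the following vanishing property. Suppose that $v\ge1$, $\ell^v\nmid P'(n_1)$, $k\ge2v$ and $\ell\nmid a'$. Then $e(a'P/\ell^k)$ has mean zero on the class $n_1$ mod $\ell^v$. Indeed, the shift $n\mapsto n+\ell^{k-v}t$ preserves that class and multiplies the function by $e(a'tP'(n)/\ell^v)$. This factor has mean zero in $t$.

Write $q=q_0q_1q_2$, where $q_0$ is composed of primes at most $d$, and $q_1$ is the product of the larger primes that divide $q$ exactly once. Let $r_*$ be the product of the distinct primes dividing $q_2$. By the Chinese Remainder Theorem, the contribution of each $r$ to the mean in (11) is a product of local means. It vanishes unless $r=r_1r_2$ with $r_1\mid q_1$ and $r_2\mid r_*$. The local factors are as follows.

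- The primes at most $d$ contribute a factor of modulus at most 1, independent of $r$. By the vanishing property, it is zero unless $q_0\le W^2$.
- A prime $\ell\mid q_1$ contributes $O(1/\ell)$ if $\ell\mid r_1$. Otherwise it contributes $O(\ell^{-1/2})$, by Lemma 2.
- A prime $\ell\mid q_2$ contributes some number $z_\ell=O(1/\ell)$ if $\ell\nmid r_2$, and $-z_\ell$ if $\ell\mid r_2$. This is because only the classes with $\ell\mid P'(n)$ survive the vanishing property with $v=1$.

If $q_2=1$, summing over $r_1$ gives $O(q^{\epsilon-1/2})$. If $q_2>1$, the sum over $r_2$ produces the factor

$$\sum_{r_2\mid r_*,\ r_2\le R/r_1}\mu(r_2),$$

where $\mu$ is the Möbius function. This factor is zero unless $r_1r_*>R$. Each remaining term is $O(q^\epsilon/(r_1r_*))=O(q^\epsilon/R)$, and there are at most $\tau(q)$ terms. This proves (11).

*Step 4: proof of (8).* Suppose first that $H(h)>\sqrt m/2$. Apply Lemma 4(ii) with $\Delta=R^2$ and $N=N_1,N_2$. Its hypotheses hold for small $\epsilon$, since $R^2\le m^{2/(3D)}$ and $R^{2d+1}\le m^{5/12}$. For every $\rho$ in (10), it shows that

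$$\Big|\sum_{n\in I}e\big(hP(n)/p+\rho n\big)\Big|\le2m/R^2 .$$

Hence $|K_w(h)|\ll m^\epsilon/R$.

Now suppose that $H=H(h)\le\sqrt m/2$, which includes the case $h=0$. Let $(q,j)$ attain the height. Write $h/p=a/q+\beta$ with $\beta=j/(pq)$. Minimality gives $\gcd(a,q)=1$.

For each $\rho$ in (10), the function $e(aP(n)/q+\rho n)$ has period $O(Rq)$. The total variation of $e(\beta P(t))$ on $I$ is $O(\lambda|j|/q)$. By partial summation, the sum over $I$ of their product equals the mean of the first times the integral of the second, with error $O(RH)$. Summing over $\rho$ gives

$$K_w(h)=\mathbb M[w\,e(aP/q)]\cdot\frac1{|I|}\int_Ie(\beta P(t))\,dt+O\big(m^{\epsilon}R^2H/m\big).$$

The error is $O(m^\epsilon/R)$, because $R^3\le\sqrt m$. For $h=0$ the main term is 1. For $h\ne0$, (9) and (11) bound it by

$$O\Big(m^\epsilon\big(q^{-1/2}+1/R\big)\frac qH\Big)=O\Big(m^\epsilon\big(H^{-1/2}+1/R\big)\Big).$$

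This proves (8), and with it the theorem. ∎

### D. Proof of Theorem 3

We approximate the column of $A$ indexed by $0$ by a combination of columns whose frequencies lie near fractions with two prime factors in the denominator. In this proof $\epsilon$ is the fixed number in the statement. Put

$$k=\lceil m^{\epsilon/8}\rceil,\qquad Z=\lambda^{1/2}k^2 .$$

Then $k\le Z^{1/2}$ and $Z^4\ll m^{1-\epsilon}$. For rational $\alpha$, let $\sigma(\alpha)=\mathbb M[e(\alpha P)]$. By the Chinese Remainder Theorem, $\sigma(\alpha+\alpha')=\sigma(\alpha)\sigma(\alpha')$ when the denominators are coprime.

*Step 1: many large complete sums.* Consider the primes $\ell\in(Z,2Z]$ with $\ell\equiv1\pmod d$ and $\ell\nmid b_d$. Since $|b_d|\le\lambda<Z^2$, the last condition excludes at most one prime. So there are $\asymp Z/\log Z$ such primes, and all are smaller than $p$.

For each of them we use the power sum argument behind Hermite's criterion and Wan's bound on value sets (see [22, Ch. 7] and [23]). Let $g(t)+1$ be the number of solutions of $P(n)=t$ in $\mathbb F_\ell$, and put $i_0=(\ell-1)/d$. In $\mathbb F_\ell$, the sum $\sum_nn^j$ is $0$ for $0\le j<\ell-1$ and is $-1$ for $j=\ell-1$. Hence

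$$\sum_tg(t)t^i=\sum_nP(n)^i-\sum_tt^i$$

vanishes in $\mathbb F_\ell$ for $0\le i<i_0$, and is nonzero for $i=i_0$. By the nonsingularity of Vandermonde matrices, $g$ is nonzero at more than $i_0$ points. Parseval's identity gives

$$\sum_{a=1}^{\ell-1}|\sigma(a/\ell)|^2=\frac1\ell\sum_tg(t)^2\ge\frac1d .$$

Each term on the left is at most $d^2/\ell$, by Lemma 2. So at least $\ell/(2d^3)$ terms are at least $1/(2d\ell)$. Call the corresponding fractions $a/\ell$ *good*. In total there are $N\asymp Z^2/\log Z$ good fractions $\xi$, and each has $|\sigma(\xi)|\asymp Z^{-1/2}$.

*Step 2: the vector.* Divide $\mathbb R/\mathbb Z$ into $M=\lfloor N/(2k)\rfloor$ equal arcs. Sort the good fractions by the arc that contains $p\xi$. Within each arc, form disjoint groups of exactly $k$ fractions, discarding fewer than $k$. At least $N/2$ fractions remain. Since $M\gg Z^{3/2}/\log Z$, we have $M>2Z$. The members of a group therefore have distinct denominators.

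Let $E$ be the set of ordered pairs $u=(\xi,\xi')$ of distinct members of a common group. Then $|E|\asymp kZ^2/\log Z$. Put $\alpha_u=\xi-\xi'$, so that $|\sigma(\alpha_u)|\asymp1/Z$. Let $h_u$ be the integer nearest to $p\alpha_u$. Then

$$h_u/p=\alpha_u+\beta_u,\qquad|\beta_u|\le\frac1{Mp}.$$

Since $\|\alpha_u\|_{\mathbb T}\ge1/(4Z^2)>1/(Mp)$, we have $h_u\not\equiv0\pmod p$. Writing $\mathbf e_h$ for the standard basis vectors, define

$$x=\mathbf e_0-\frac1{|E|}\sum_{u\in E}\frac{\mathbf e_{h_u}}{\sigma(\alpha_u)} .$$

Then $\|x\|_2\ge1$. Also $\|x\|_0\le|E|+1\ll\lambda k^5$, so $\|x\|_0\le\lambda m^\epsilon$ for large $m$. Reversing each pair shows that $x_{-h}=\overline{x_h}$.

*Step 3: the inner products.* Let $\alpha$ be $\alpha_u$ or $\alpha_u-\alpha_v$, and let $\beta$ be $\beta_u$ or $\beta_u-\beta_v$ respectively. The denominator $q$ of $\alpha$ is a product of at most four distinct primes from Step 1, and $P$ has degree $d\ge2$ modulo each of them. By Lemma 2 and the Chinese Remainder Theorem, all Fourier coefficients of $e(\alpha P(n))$ are $O(q^{-1/2})$. Summing geometric series, we find that the partial sums of $e(\alpha P(n))-\sigma(\alpha)$ are

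$$O(\sqrt q\log2q)=O(Z^2\log Z).$$

On $[0,m]$, both the size and the total variation of $\beta P$ are $O(\lambda/M)=O(1/k)$. Partial summation therefore gives

$$\frac1m\sum_{n=1}^me\big((\alpha+\beta)P(n)\big)=\sigma(\alpha)\big(1+O(1/k)\big)+O\Big(\frac{Z^2\log Z}m\Big).$$

We insert this into the expansion of $\|Ax\|_2^2$ and use $Z^4\log Z/m\ll1/k$. The result is

$$\|Ax\|_2^2=-1+\frac1{|E|^2}\sum_{u,v\in E}T_{u,v}\big(1+O(1/k)\big)+O(1/k), \tag{12}$$

where

$$T_{u,v}=\frac{\sigma(\alpha_u-\alpha_v)}{\sigma(\alpha_u)\overline{\sigma(\alpha_v)}} .$$

*Step 4: counting.* By multiplicativity, $T_{u,v}$ is a product over the primes shared by the denominators of $\alpha_u$ and $\alpha_v$. In particular, $T_{u,v}=1$ if no prime is shared. At a shared prime, let $\omega$ and $\omega'$ be the components of $\alpha_u$ and $\alpha_v$ with that denominator. Each is a good fraction or the negative of one. The factor at this prime is

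$$\frac{\sigma(\omega-\omega')}{\sigma(\omega)\overline{\sigma(\omega')}} .$$

It is $O(Z)$ if $\omega\equiv\omega'\pmod1$, which we call a coincidence. Otherwise it is $O(Z^{1/2})$, by Lemma 2.

Fix $u$. Each prime is the denominator of at most $2Z$ fractions, and each fraction lies in at most $2k$ pairs.

- There are $O(Zk)$ pairs $v$ that share exactly one prime with $u$. Of these, $O(k)$ have a coincidence. Their total contribution to $\sum_v|T_{u,v}|$ is $O(Z^{3/2}k+Zk)=O(Z^2)$.
- There are $O(Z)$ pairs $v$ that share both primes with $u$, because a group has at most one member with a given denominator. For the same reason, $O(1)$ of them have a coincidence. Their total contribution is $O(Z\cdot Z+Z^2)=O(Z^2)$.

Hence $\sum_v|T_{u,v}-1|\ll Z^2$ for every $u$, and (12) gives

$$\|Ax\|_2^2\ll\frac{Z^2}{|E|}+\frac1k\ll m^{-\epsilon/8}\log m .$$

This proves (7) for large $m$.

Finally, rescale $x$ so that $\|x\|_2=m^{\epsilon/20}\zeta$. The observation $y=0$ is then consistent with both $0$ and $x$ at noise level $\zeta$. Any estimate is at distance at least $\|x\|_2/2$ from one of them. ∎
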